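\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\1{\mathbf 1}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cE{\mathcal E}
\def\cF{\mathcal F}\def\cM{\mathcal M}\def\cN{\mathcal N}\def\cQ{\mathcal Q}
\def\cT{\mathcal T}\def\cU{\mathcal U}
\def\e{\varepsilon}\def\f{\varphi}\def\les{\leqslant}\def\ges{\geqslant}

\begin{document}

\title{\bf Linear Stochastic Systems with Operator Coefficients:\\
Critical Moments under Conditioning on a Gaussian Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
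\maketitle

\noindent{\bf Abstract:} Linear forward and backward stochastic differential equations with operator coefficients are well-posed in $L^2$. We ask which other moments they preserve when the coefficients involve the conditional expectation given the current value of a scalar signal, an operator that contracts every $L^p$. Suppose that the signal is Gaussian, has four continuous mean square derivatives, and forms a nondegenerate vector with them. Then the backward equation is well-posed in $L^p$ for $1<p<9$, whereas for a generic bounded terminal value the simplest such equation has an initial value with no moment of order greater than $9$. The threshold for the forward equation is $9/8$. We also find the critical exponent for a scale of differentiable moving averages, on time intervals away from zero. For Brownian motion integrated once, twice, three times, and four or more times, it equals $\infty$, $14$, $28/3$ and $9$. The same exponent governs the optimality system of a linear quadratic control problem on any finite horizon, under the standard positivity conditions, when the diffusion is uncontrolled and the control and terminal weights are matrices. The behavior at the critical exponent itself is left open.

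\medskip
\noindent{\bf Keywords:} operator coefficients, backward stochastic differential equation, conditional mean field, $L^p$ estimate, critical exponent, linear quadratic control.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 60H10, 93E20, 49N10, 60G15, 42B25.

\section{Introduction}

Wei, Yong and Yu \cite{WYY} treated mean-field linear quadratic (LQ, for short) control by allowing the coefficients of the system to be bounded operators on spaces of square integrable random variables. Their theory is set in $L^2$. For a state equation or an adjoint equation with bounded matrix coefficients, the exponent $2$ is only a convenience, and any $p\in(1,\infty)$ would do (see \cite{BDHPS} for the backward case). We ask whether this remains true for operator coefficients that are bounded on all the spaces $L^p$.

Here is a natural test. In a large population, let each individual carry an exogenous scalar signal $\Xi(s)$, such as a position, and interact with those whose signal has the same current value. The mean field is then described by the operator
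\begin{equation}\label{E}
\cE(s)\xi=\E[\xi\,|\,\Xi(s)].
\end{equation}
The simplest backward stochastic differential equation (BSDE, for short) with this coefficient is
\begin{equation}\label{B0}
dY(s)=-\cE(s)Z(s)\,ds+Z(s)\,dW(s),\quad s\in[t,T],\qquad Y(T)=\xi .
\end{equation}
Since $\cE(s)$ is a contraction on every $L^p$, one might expect a bounded $\xi$ to produce a solution with moments of all orders. We shall see that for a smooth nondegenerate Gaussian signal, $Y(t)$ has all moments of order less than nine, and in general none of order greater than nine.

Let us fix the setting. Throughout, $W(\cdot)$ is a one-dimensional Brownian motion on $(\Omega,\cF_T,\P)$, $\{\cF_s\}$ is its augmented filtration, and $0<t<T$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, put $p'=p/(p-1)$, and denote by $\|\cdot\|_{p,r}$ the norm of $L^p(\Omega;L^r(t,T))$. Consider the $\R^n$-valued forward equation (FSDE, for short) and BSDE
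\begin{align}
dX(s)&=\big[\cA(s)X(s)+b(s)\big]ds+\big[\cC(s)X(s)+\sigma(s)\big]dW(s),& X(t)&=x,\label{F}\\
dY(s)&=-\big[\cA(s)^*Y(s)+\cC(s)^*Z(s)+q(s)\big]ds+Z(s)dW(s),& Y(T)&=\xi.\label{B}
\end{align}
Here $x$ is $\cF_t$-measurable, and $b,\sigma,q$ are progressively measurable. We call \eqref{F}, respectively \eqref{B}, \emph{well-posed in $L^p$} if, whenever the right-hand side of the corresponding estimate
\[
\|X\|_{p,\infty}\les K\big(\|x\|_p+\|b\|_{p,1}+\|\sigma\|_{p,2}\big),\qquad
\|Y\|_{p,\infty}+\|Z\|_{p,2}\les K\big(\|\xi\|_p+\|q\|_{p,1}\big)
\]
is finite, there is exactly one adapted solution with finite left-hand side, and the estimate holds with $K$ independent of the data. The case $p=2$ is covered by \cite[Propositions 2.2 and 2.6]{WYY}.

\medskip
{\bf Problem (M).} Let $\cA(\cdot)$ and $\cC(\cdot)$ be built from bounded matrices and from $\cE(\cdot)$. For which $p$ are \eqref{F} and \eqref{B} well-posed in $L^p$?
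\medskip

Mean-field BSDEs are studied in \cite{BLP}, and LQ problems with conditioning on a subfiltration in \cite{MWY}. In those settings the conditioning $\sigma$-fields are nested, and no exponent is singled out (see Subsection 2.1). Conditioning on the current value of a process occurs in Markovian projection \cite{Gy,LSZ} and in Lagrangian models of turbulence \cite{BJT}, although there the signal is part of the unknown. The $L^p$ theory of coupled forward-backward equations (FBSDEs, for short) with coefficients acting pointwise is developed in \cite{Yong,MY}. The closest work that we know is by Wei and Yong \cite{WY}. They prove $L^p$ estimates, $p\ges2$, for FSDEs whose operator coefficients are assumed to be bounded for the norm $\|\cdot\|_{p,2}$. The same assumption on the adjoint coefficients would settle \eqref{B}. For our signals, however, it fails whenever $p>4$ (Remark \ref{rem:WY}).

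We answer Problem (M), up to the endpoint, for the differentiable Gaussian signals specified in (H1) below. Such a signal has an order of smoothness $H>1$, and the critical exponent is
\begin{equation}\label{pH}
p_H=\begin{cases}\infty,&1<H\les2,\\ (6H-8)/(H-2),&2<H\les3,\\ (8H-14)/(H-2),&3\les H\les4,\\ 9,&H\ges4.\end{cases}
\end{equation}
Firstly, for $1<p<p_H$ the BSDE is well-posed in $L^p$ and the FSDE in $L^{p'}$ (Theorem \ref{thm:pos}). Secondly, for $p>p_H$ both assertions fail, and the failure of \eqref{B0} occurs for a generic bounded terminal value (Theorem \ref{thm:neg}). Thirdly, $p_H$ is also critical for the optimality system of an LQ problem satisfying the standard positivity conditions, with uncontrolled diffusion and with matrices as control and terminal weights. No smallness of the horizon or of the coupling is needed (Theorem \ref{thm:LQ}).

The number nine has the following heuristic explanation. Over a time interval of length $\rho$, draw horizontal strips of width $\rho^4$ at mutual distance $\rho$. A path of $\Xi$ with slope of order one spends a time $O(\rho^4)$ in the strips. Hence an integrand $Z$ of size $\rho^{-2}$ during such crossings has $\int|Z|^2ds=O(1)$. The operator $\cE(s)$ forgets the slope and assigns the size $\rho^{-2}$ to every path in a strip, so a path that stays in one strip collects $\rho^{-1}$. For this, its initial value and first three derivatives must lie in sets of measure $\rho^3,\rho^3,\rho^2$ and $\rho$. Thus $Y(t)$ has size $\rho^{-1}$ with probability $\rho^9$. The main work is to prove that no other configuration is worse. For that we borrow the two-ends reduction of Wolff \cite{Wolff}, used for averages over curves by Tao and Wright \cite{TW}, the passage to multilinear estimates of Bourgain and Guth \cite{BG}, and Berman's method of bounding moments of occupation integrals by Gaussian determinants \cite{Berman}.

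Section 2 contains examples and hypotheses. The two sides of the threshold are proved in Section 3, and the control problem is treated in Section 4. Section 5 lists what remains open. Routine properties of the signals are verified in the appendix.

\section{Preliminaries}

The letters $K$ and $c$ denote positive constants that may change from line to line. For a continuous adapted signal and an integrable measurable process $\f$, we obtain $\cE(s)\f(s)$ by conditioning on the map $(s,\omega)\mapsto(s,\Xi(s,\omega))$ under $ds\otimes\P$. The result is a Borel function of $(s,\Xi(s))$, hence progressively measurable. We use the Riesz--Thorin theorem also for functions with values in a Hilbert space.

\subsection{Motivations}

Two general observations delimit the problem.

\smallskip
$\bullet$ Suppose that $\cE(s)$ is replaced by $\E[\,\cdot\,|\,\mathcal H_s]$ for a monotone family of $\sigma$-fields $\mathcal H_s\subseteq\cF_s$. By Stein's inequality \cite[Chapter IV]{Stein}, this operator is bounded for $\|\cdot\|_{p,2}$ when $1<p<\infty$, and the usual iteration works for all these $p$. The ordinary expectation is a special case.

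\smallskip
$\bullet$ Let $1<p\les2$. For an arbitrary signal and an interval $I\subseteq[t,T]$, Minkowski's inequality gives
\begin{equation}\label{Mink}
\Big\|\int_I\cE(s)\f(s)ds\Big\|_p\les|I|^{1/2}\Big(\int_I\|\f(s)\|_p^2\,ds\Big)^{1/2}\les|I|^{1/2}\|\1_I\f\|_{p,2}.
\end{equation}
As the proof of Theorem \ref{thm:pos} will show, this makes the BSDE well-posed in $L^p$ and the FSDE well-posed in $L^{p'}$.

\smallskip
To discuss failure for $p>2$, we pair \eqref{B0} with the scalar equation
\begin{equation}\label{F0}
dX(s)=\cE(s)X(s)\,dW(s),\qquad X(t)=x.
\end{equation}
Let $S\xi=Y(t)$, where $(Y,Z)$ is the $L^2$ solution of \eqref{B0}. Then $S$ is bounded on $L^2(\Omega)$.

\begin{lemma}\label{lem:Baire}
For $2<p<\infty$, the operator $S$ is bounded from $L^\infty$ to $L^p$ if and only if the solutions of \eqref{F0} satisfy $\|X(T)\|_1\les K\|x\|_{p'}$ for all bounded $x$. If this fails for every $p>p_0$, where $2\les p_0<\infty$, then there is a dense $G_\delta$ set of $\xi\in L^\infty(\Omega)$ such that $\E|S\xi|^p=\infty$ for all $p>p_0$.
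\end{lemma}

\begin{proof}
Since $\cE(s)$ is self-adjoint, It\^o's formula gives $\E[\xi X(T)]=\E[x\,S\xi]$, which proves the equivalence. The set $\{\xi\in L^\infty:\|S\xi\|_p\les N\}$ is convex and symmetric, and it is closed by Fatou's lemma. If it had an interior point, $S$ would be bounded from $L^\infty$ to $L^p$. Now apply Baire's theorem, with $N$ an integer and $p>p_0$ rational.
\end{proof}

\begin{example}
Without assumptions on the signal, nothing holds beyond \eqref{Mink}. Let $U$ be $\cF_t$-measurable and uniform on $\R/2\pi\mathbb Z$, let $T=t+\pi$, and put $\Xi(s)=\cos(U-s)$. For $x=f(U)$ we have $\cE(s)x=\frac12[f(U)+f(2s-U)]$, and $X(s)=x+\int_t^s\cE(r)x\,dW(r)$ solves \eqref{F0}. If $f=\1_{[0,\e]}$, then given $\cF_t$ the variable $X(T)$ is Gaussian with variance at least $\e/8$. Thus $\|X(T)\|_1\ges c\,\e^{1/2}$, while $\|x\|_{p'}\les\e^{1/p'}$. Lemma \ref{lem:Baire} therefore applies with $p_0=2$.
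\end{example}

\subsection{The signal and the coefficients}

We work with the following signals.

\medskip
{\bf(H1)} $\Xi(\cdot)$ is a real centered adapted Gaussian process on $[t,T]$ of one of two kinds.

\smallskip
(a) $\Xi(s)=\int_0^sk(s-r)dW(r)$, where $k(\tau)=\tau^{H-1/2}\kappa(\tau)$ with $H>1$, $\kappa\in C^\infty([0,T])$ and $\kappa(0)\ne0$. In this case we put $m=\lceil H\rceil-1$.

\smallskip
(b) $\Xi(\cdot)$ is four times continuously differentiable in $L^2(\Omega)$, and $(\Xi(s),\Xi'(s),\dots,\Xi^{(4)}(s))$ is nondegenerate for every $s$. In this case we put $H=m=4$.
\medskip

Case (a) includes the scalar output of a time-invariant linear system started at zero and driven by white noise, if its relative degree is at least two. The relative degree is then $H+\frac12$. Relative degrees $2,3,4$ give $p_H=\infty,14,28/3$, and all larger ones give $p_H=9$.

Let $\psi$ be the piecewise linear function on $[1,\infty)$ with the following values at the integers $l$, and let $\theta$ be the continuous function given by
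\[
\psi(l)=\sum_{i=0}^{l-1}\min(i,H),\qquad \theta(h)=\sum_{i=0}^{\lfloor h\rfloor}(h-i)-1 .
\]
They are related to \eqref{pH} by
\begin{equation}\label{arith}
p_H=\frac{2\theta(H)}{H-2}\quad(2<H\les4),\qquad\qquad\psi(a)<2a-1\quad(1\les a<p_H/2).
\end{equation}
The first relation is a direct computation. For the second, note that $\psi$ is convex and $\psi(1)=0$. If $H\les2$, its slopes are at most $2$. If $2<H\les4$, then $\psi(a)=Ha-\theta(H)-1$ for $a\ges4$, and this equals $2a-1$ at $a=p_H/2\ges9/2$. For $H\ges4$, the restriction of $\psi$ to $[1,5]$ does not depend on $H$.

The next lemma, proved in the appendix, collects what we need from (H1).

\begin{lemma}\label{lem:sig}
Assume {\rm(H1)}.

{\rm(i)} $\Xi(\cdot)$ is $m$ times continuously differentiable in $L^2(\Omega)$, and $(\Xi(s),\dots,\Xi^{(m)}(s))$ is nondegenerate and $\cF_s$-measurable for every $s\in[t,T]$. There is a version of $\Xi(\cdot)$ with $C^1$ paths, which we use from now on.

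{\rm(ii)} Let $\zeta_i=\Xi^{(i)}(t)/i!$. For each noninteger $h\in(1,H)$ there is $h_1>h$ such that
\[
\Big\|\Xi(t+\tau)-\sum_{i=0}^{\lfloor h\rfloor}\zeta_i\tau^i\Big\|_2\les K\tau^{h_1},\qquad0\les\tau\les T-t.
\]

{\rm(iii)} There is $\rho_0\in(0,1]$ with the following property. For $M\ges1$ and $l\ges1$, with $l\les5$ in case {\rm(b)}, there is $c>0$ such that
\[
\det\operatorname{Cov}\big(\Xi(s_1),\dots,\Xi(s_l)\big)\ges c\,\rho^{2\psi(l)}
\]
whenever $0<\rho\les\rho_0$ and $\rho/M\les|s_i-s_j|\les\rho$ for all $i\ne j$.
\end{lemma}

An operator-valued process is called a \emph{conditional mean-field coefficient} if it is given as
\[
\cM(s)=M(s)+\cM_1(s),\qquad\cM_1(s)\xi=\bar M(s)\,\E\big[\widetilde M(s)\xi\,\big|\,\Xi(s)\big],
\]
where $M,\bar M,\widetilde M$ are bounded progressively measurable matrix processes of compatible sizes. We call $M$ its \emph{matrix part}. Finite sums of conditional terms are included by stacking the matrices. The adjoint has the same form, and
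\begin{equation}\label{dom}
|\cM_1(s)\xi|\les K\cE(s)|\xi|,\qquad|\cM_1(s)^*\eta|\les K\cE(s)|\eta|.
\end{equation}

{\bf(H2)} $\cA(\cdot)$ and $\cC(\cdot)$ are conditional mean-field coefficients.

\section{The Critical Exponent for FSDEs and BSDEs}

\subsection{Well-posedness below the critical exponent}

\begin{theorem}\label{thm:pos}
Assume {\rm(H1)--(H2)}, and let $1<p<p_H$. Then the BSDE \eqref{B} is well-posed in $L^p$, and the FSDE \eqref{F} is well-posed in $L^{p'}$.
\end{theorem}

The theorem rests on the following extension of \eqref{Mink}, in which no adaptedness is required.

\begin{proposition}\label{prop:key}
Assume {\rm(H1)}, and let $1<p<p_H$. There are $K,\alpha>0$ such that for every interval $I\subseteq[t,T]$, every measurable process $\f$ with $\|\1_I\f\|_{p,2}<\infty$, and every $\xi\in L^{p'}(\Omega)$,
\begin{equation}\label{key}
\Big\|\int_I\cE(s)\f(s)ds\Big\|_p\les K|I|^\alpha\|\1_I\f\|_{p,2},\qquad
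\|\1_I\cE(\cdot)\xi\|_{p',2}\les K|I|^\alpha\|\xi\|_{p'}.
\end{equation}
\end{proposition}

We begin with a truncation that takes care of the Gaussian tails. Dividing $\Xi(s)$ by its standard deviation does not change $\cE(s)$, and it preserves Lemma \ref{lem:sig}(iii) and the $C^1$ regularity. So in this subsection we suppose that $\Xi(s)$ has variance one. Then $\Xi'(s)$ is independent of $\Xi(s)$, and its variance is continuous and positive. Put $r(s,s')=\E[\Xi(s)\Xi(s')]$. As $2(1-r(s,s'))=\|\Xi(s)-\Xi(s')\|_2^2$, we may decrease $\rho_0$ so that
\begin{equation}\label{corr}
r(s,s')\ges0,\qquad c|s-s'|^2\les1-r(s,s')\les K|s-s'|^2\qquad\text{if }|s-s'|\les\rho_0.
\end{equation}
Fix an interval $I$ with $|I|\les\rho_0$. No constant below depends on $I$. For $s\in I$ and $L\ges1$, define
\[
N(s)=\sup_{s'\in I\setminus\{s\}}\frac{|\Xi(s')-r(s,s')\Xi(s)|}{|s'-s|},\qquad\chi(s)=\1_{\{N(s)\les L\}}.
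\]
By Gaussian regression, $N(s)$ is independent of $\Xi(s)$. Also $N(s)\les\max|\Xi'|+K\max|\Xi|$, so Fernique's theorem gives
\begin{equation}\label{tail}
\P(N(s)>L)\les Ke^{-cL^2}.
\end{equation}
For real $y,y'$ and $0\les r<1$ we have
\[
(1+r)(y'-y)=(y'-ry)-(y-ry'),\qquad(1-r^2)(y'^2-y^2)=(y'-ry)^2-(y-ry')^2.
\]
Together with \eqref{corr}, these identities show that
\begin{equation}\label{osc}
|\Xi(s)-\Xi(s')|\les2L|s-s'|,\qquad|\Xi(s)^2-\Xi(s')^2|\les KL^2\qquad\text{if }\chi(s)=\chi(s')=1.
\end{equation}

The following lemma is an estimate at a single time scale.

\begin{lemma}\label{lem:scale}
Let $1<a<p_H/2$, $j=\lfloor a\rfloor$ and $M\ges1$. Let $J\subseteq I$ be an interval of length $\rho$, and let $J_0,\dots,J_j\subseteq J$ be intervals at mutual distances at least $\rho/M$. For $\f$ with $\|\1_I\f\|_{2a,2}<\infty$, put $v(s)=\chi(s)\cE(s)[\chi(s)\f(s)]$. Then
\begin{equation}\label{scale}
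\E\min_{0\les i\les j}\Big(\int_{J_i}v(s)^2ds\Big)^a\les KL^{4a+2}\rho^{\,a-1-\psi(a)}\,\E\Big(\int_J\f(s)^2ds\Big)^a,
\end{equation}
where $K$ depends only on $a$, $M$ and the signal.
\end{lemma}

\begin{proof}
\emph{Step 1. Localization in space.} Partition $\R$ into the intervals
\[
\Delta_z=\{y:z\les y/\rho+y|y|<z+1\},\qquad z\in\mathbb Z.
\]
Each has length at most $\rho$, and $y^2$ varies by at most one on it. Let $\gamma$ be the standard normal density and $\gamma_z=\sup_{\Delta_z}\gamma$. Then $\gamma\ges e^{-1/2}\gamma_z$ on $\Delta_z$. Put
\[
\Omega_z=\Big\{\int_J\chi(s)\1_{\Delta_z}(\Xi(s))ds>0\Big\},\qquad\Phi=\int_J\f(s)^2ds,\qquad w_z=\E[\Phi^a\1_{\Omega_z}].
\]
By \eqref{osc}, for each $\omega$ the set $\{z:\omega\in\Omega_z\}$ has diameter at most $K_0L^2$. (If $y,y'$ have opposite signs, use $\big|y|y|-y'|y'|\big|\les|y-y'|^2$.) In particular,
\begin{equation}\label{sumw}
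\sum_zw_z\les KL^2\,\E\Phi^a.
\end{equation}

Next we bound $\P(\Omega_z)$ by Rice's argument. Let $\phi$ be a smooth function that equals one on $\Delta_z$ and decreases to zero on either side. For fixed $s_0\in J$,
\[
\1_{\Omega_z}\les\phi(\Xi(s_0))+\int_J|\phi'(\Xi(s))|\,|\Xi'(s)|\,ds.
\]
Take expectations, use the independence of $\Xi(s)$ and $\Xi'(s)$, and shrink the support of $\phi$ to $\overline{\Delta_z}$. This gives $\P(\Omega_z)\les K\rho\gamma_z$.

Write $\cE(s)[\chi(s)\f(s)^2]=F(s,\Xi(s))$ with $F\ges0$. By H\"older's inequality,
\begin{equation}\label{mass}
\int_J\int_{\Delta_z}F(s,y)\,dy\,ds\les\frac K{\gamma_z}\,\E\int_J\chi(s)\f(s)^2\1_{\Delta_z}(\Xi(s))ds\les\frac K{\gamma_z}\,\E[\Phi\1_{\Omega_z}]\les K\rho^{1-1/a}\Big(\frac{w_z}{\gamma_z}\Big)^{1/a}.
\end{equation}

\emph{Step 2. A multilinear estimate.} Define
\[
V_{i,z}=\int_{J_i}\chi(s)F(s,\Xi(s))\1_{\Delta_z}(\Xi(s))ds.
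\]
Fix $\mathbf z=(z_0,\dots,z_j)\in\mathbb Z^{j+1}$, and set
\[
V_{\mathbf z}=\min_iV_{i,z_i},\qquad\gamma_*=\min_i\gamma_{z_i},\qquad w^*=\max_iw_{z_i},\qquad\beta=\rho^{1-1/a}(w^*/\gamma_*)^{1/a}.
\]
Let $l\in\{j,j+1\}$. Choose a set $\mathcal I$ of $l$ indices containing one at which $\gamma_{z_i}=\gamma_*$. In case (b) we have $a<9/2$, so $l\les5$. For $s_i\in J_i$, let $\Sigma$ be the covariance matrix of $(\Xi(s_i))_{i\in\mathcal I}$. Its diagonal entries equal one, so $y^\top\Sigma^{-1}y\ges\max_iy_i^2$. By Lemma \ref{lem:sig}(iii), the density of this vector is at most $K\rho^{-\psi(l)}\gamma_*$ on $\prod_{i\in\mathcal I}\Delta_{z_i}$. Dropping the factors $\chi$ and using \eqref{mass}, we get
\[
\E V_{\mathbf z}^l\les\E\prod_{i\in\mathcal I}V_{i,z_i}\les K\rho^{-\psi(l)}\gamma_*\prod_{i\in\mathcal I}\int_{J_i}\int_{\Delta_{z_i}}F(s,y)\,dy\,ds\les K\rho^{-\psi(l)}\gamma_*\beta^l.
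\]
Since $\psi$ is affine on $[j,j+1]$, H\"older's inequality between these two values of $l$ yields
\begin{equation}\label{tuple}
\E V_{\mathbf z}^a\les K\rho^{-\psi(a)}\gamma_*\beta^a=K\rho^{\,a-1-\psi(a)}w^*.
\end{equation}

\emph{Step 3. Summation.} By Jensen's inequality, $\int_{J_i}v^2ds\les\sum_zV_{i,z}$, and $V_{i,z}$ vanishes outside $\Omega_z$. Choosing the largest term for each $i$, we see that
\[
\min_i\int_{J_i}v^2ds\les KL^2\max_{\mathbf z}V_{\mathbf z},
\]
where $\mathbf z$ runs over the tuples of diameter at most $K_0L^2$. A given integer occurs in at most $KL^{2j}$ such tuples. Raise the inequality to the power $a$, bound the maximum by a sum, and apply \eqref{tuple} and \eqref{sumw}. The resulting power of $L$ is $2a+2j+2\les4a+2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
The two inequalities are dual to each other, and \eqref{Mink} covers $p\les2$. So let $2<p<2a<p_H$. By subdividing, we may assume $|I|\les\rho_0$. Put
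\[
\cT\f=\int_I\cE(s)\f(s)ds,\qquad\cT_L\f=\int_I\chi(s)\cE(s)[\chi(s)\f(s)]ds=\int_Iv(s)ds.
\]
We first show that
\begin{equation}\label{TL}
\|\cT_L\f\|_{2a}\les KL^3\|\1_I\f\|_{2a,2}.
\end{equation}
We may take $\f\ges0$. Let $j=\lfloor a\rfloor$. By \eqref{arith}, there is $\e\in(0,\frac12)$ with
\[
\eta:=2a-1-\psi(a)-2a\e>0.
\]
Choose an integer $M$ with $M^\e\ges4(j+1)$. Divide $I$ into $M$ equal intervals, its children, and repeat this indefinitely. For an interval $J$ of the resulting tree, put $\mu(J)=\int_Jv\,ds$.

Fix $\omega$ with $\int_Iv^2ds<\infty$ and $\mu(I)>0$. Since $\mu(J)\les|J|^{1/2}(\int_Iv^2ds)^{1/2}$, the quantity $|J|^{-\e}\mu(J)$ attains its maximum over the tree at some $J$. Then $\mu(I)\les|J|^{-\e}\mu(J)$, and each child of $J$ has mass at most $M^{-\e}\mu(J)$. The children with mass at least $\mu(J)/(2M)$ carry at least half of $\mu(J)$. Hence there are at least $2(j+1)$ of them, and we can select $j+1$ pairwise nonadjacent ones, $J_0,\dots,J_j$. By the Cauchy--Schwarz inequality,
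\[
\mu(I)^{2a}\les(2M)^{2a}|J|^{a-2a\e}\min_i\Big(\int_{J_i}v^2ds\Big)^a.
\]
Bound the right-hand side by the sum over all $J$ and all such selections. Lemma \ref{lem:scale} then gives
\[
\E\mu(I)^{2a}\les KL^{4a+2}\sum_J|J|^\eta\,\E\Big(\int_J\f^2ds\Big)^a\les KL^{4a+2}\sum_{i\ges0}M^{-i\eta}\,\E\Big(\int_I\f^2ds\Big)^a.
\]
In the last step we summed within each generation, using $a\ges1$. This proves \eqref{TL}.

Because $\chi(s)$ is independent of $\Xi(s)$, the operator $(1-\chi(s))\cE(s)$ and its adjoint have norm $\P(N(s)>L)^{1/2}$ on $L^2(\Omega)$. Thus \eqref{tail} implies
\[
\|(\cT-\cT_L)\f\|_2\les K|I|^{1/2}e^{-cL^2}\|\1_I\f\|_{2,2}.
\]
Set $\cT_0=0$, so that $\cT=\sum_{L=1}^\infty(\cT_L-\cT_{L-1})$. Write $1/p=\vartheta/2+(1-\vartheta)/(2a)$ with $\vartheta\in(0,1)$. Interpolation with \eqref{TL} shows that the $L$-th term has norm at most $K|I|^{\vartheta/2}L^3e^{-c\vartheta(L-1)^2}$ at the exponent $p$. Summing gives \eqref{key} with $\alpha=\vartheta/2$.
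\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
We use Picard iteration on an interval $I$ with $|I|\les1$, and take all norms over $I$. For a given driver $f$, the equation $dY=-f\,ds+Z\,dW$ with terminal value $\xi$ has a unique solution with
\[
\|Y\|_{p,\infty}+\|Z\|_{p,2}\les K(\|\xi\|_p+\|f\|_{p,1}).
\]
This follows from martingale representation and the inequalities of Doob and Burkholder--Davis--Gundy. By \eqref{dom} and the first inequality in \eqref{key}, applied to $\f=|y|+|z|$,
\[
\|\cA^*y+\cC^*z\|_{p,1}\les K\big(|I|^{1/2}+|I|^\alpha\big)\big(\|y\|_{p,\infty}+\|z\|_{p,2}\big).
\]
Hence the Picard map of \eqref{B} is a contraction when $|I|$ is small.

For \eqref{F}, put $\xi=\sup_I|X|$. Then $|\cA(s)X(s)|+|\cC(s)X(s)|\les K(\xi+\cE(s)\xi)$, and the second inequality in \eqref{key} gives
\[
\|\cA X\|_{p',1}+\|\cC X\|_{p',2}\les K\big(|I|^{1/2}+|I|^\alpha\big)\|X\|_{p',\infty}.
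\]
By the Burkholder--Davis--Gundy inequality, the Picard map is again a contraction for small $|I|$. In both cases the admissible length does not depend on the data or on the position of $I$. Finitely many steps give existence, uniqueness and the estimates on $[t,T]$.
\end{proof}

\subsection{Failure above the critical exponent}

\begin{theorem}\label{thm:neg}
Assume {\rm(H1)} with $H>2$. For all $\xi$ in a dense $G_\delta$ subset of $L^\infty(\Omega)$, the solution of \eqref{B0} satisfies
\[
\E|Y(t)|^p=\infty\qquad\text{for every }p>p_H.
\]
Moreover, for $p_H<p<\infty$, the solutions of \eqref{F0} with bounded $x$ satisfy no estimate $\|X(T)\|_1\les K\|x\|_{p'}$. In particular, \eqref{B0} is not well-posed in $L^p$, and \eqref{F0} is not well-posed in $L^{p'}$.
\end{theorem}

The proof uses a construction of Knapp type, which makes the picture in the introduction precise. We return to the signal of (H1), without normalization.

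\begin{lemma}\label{lem:Knapp}
Assume {\rm(H1)}. Let $h\in(1,H)$ be a noninteger and $2\les p<\infty$. For all small $\rho>0$ there is a progressively measurable process $\f$, supported in $J=[t,t+\rho]$, such that $\int_J\f^2ds\les K\rho^h$ almost surely and, with $\xi=\int_J\f\,dW$,
\begin{equation}\label{low}
\Big\|\int_J\cE(s)\f(s)ds\Big\|_p\ges c\rho^{1+\theta(h)/p},\qquad\|S\xi\|_p\ges c\rho^{1+\theta(h)/p}.
\end{equation}
The constants do not depend on $\rho$.
\end{lemma}

\begin{proof}
Put $d=\lfloor h\rfloor$ and $\delta=\rho^h$. For $\lambda>0$, let $\Lambda_\lambda$ be the set of points within distance $\lambda\delta$ of $\rho\mathbb Z\cap[0,1]$. Define
\[
\f(s)=\1_J(s)\,\1_{\Lambda_{d+2}}(\Xi(s))\,\1_{\{1\les\Xi'(r)\les4\text{ for all }r\in[t,s]\}}.
\]
While the last indicator equals one, $\Xi$ increases with speed at least one and travels at most $4\rho$. It meets a bounded number of components of $\Lambda_{d+2}$, each for a time at most $2(d+2)\delta$. Hence $\int_J\f^2ds\les K\delta$.

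We claim that, for small $\rho$,
\begin{equation}\label{forget}
\cE(s)\f(s)\ges c\,\1_{\Lambda_{d+2}}(\Xi(s)),\qquad s\in J.
\end{equation}
Given $\Xi(s)=y$, the process $\Xi'(\cdot)$ has the law of $r\mapsto\Xi'(r)+\beta(r,s)(y-\Xi(s))$, where $\beta(r,s)=\E[\Xi'(r)\Xi(s)]/\E[\Xi(s)^2]$. As $\rho\to0$, this converges almost surely to $\Xi'(t)+\beta(t,t)(y-\Xi(t))$, uniformly for $r,s\in J$ and $|y|\les2$. The limit is Gaussian with bounded mean and a fixed positive variance. It therefore lies in $[2,3]$ with probability bounded below, and \eqref{forget} follows.

Now consider the $\cF_t$-measurable event
\[
\Gamma=\big\{\zeta_0\in\Lambda_1,\ \ |\zeta_i|\les\delta\rho^{-i}\text{ for }1\les i\les d\big\}.
\]
The density of $(\zeta_0,\dots,\zeta_d)$ is bounded above and below on bounded sets. Consequently
\[
\P(\Gamma)\asymp\frac\delta\rho\prod_{i=1}^d\delta\rho^{-i}=\rho^{\theta(h)}.
\]
On $\Gamma$ we have $\Xi(s)\in\Lambda_{d+2}$ unless the remainder in Lemma \ref{lem:sig}(ii) exceeds $\delta$ in absolute value. For each $s\in J$, this exception has probability at most $2\exp(-c\rho^{-2(h_1-h)})=o(\P(\Gamma))$. By \eqref{forget},
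\begin{equation}\label{main}
\E\Big[\1_\Gamma\int_J\cE(s)\f(s)ds\Big]\ges c\rho\,\P(\Gamma).
\end{equation}
H\"older's inequality gives the first bound in \eqref{low}.

Let $(Y,Z)$ solve \eqref{B0} with $\xi=\int_J\f\,dW$. By uniqueness, $Z=0$ after time $t+\rho$, and so
\begin{equation}\label{ident}
Y(t)+\int_J(Z-\f)\,dW=\int_J\cE(s)Z(s)ds.
\end{equation}
It\^o's isometry yields $\|Z-\f\|_{2,2}\les\rho^{1/2}\|Z\|_{2,2}$. For $\rho\les\frac14$ it follows that $\|Z-\f\|_{2,2}\les K(\rho\delta)^{1/2}$.

For $s\in J$ and small $\rho$, the conditional covariance of $(\zeta_1,\dots,\zeta_d)$ given $\Xi(s)$ is uniformly nondegenerate. Ignoring the condition on $\zeta_0$, we obtain
\[
\cE(s)\1_\Gamma\les K\prod_{i=1}^d\delta\rho^{-i}\les K\frac\rho\delta\,\P(\Gamma),\qquad\text{hence}\qquad\|\cE(s)\1_\Gamma\|_2^2\les K\frac\rho\delta\,\P(\Gamma)^2.
\]
Therefore
\[
\Big|\E\Big[\1_\Gamma\int_J\cE(s)(Z-\f)(s)ds\Big]\Big|\les\Big(\int_J\|\cE(s)\1_\Gamma\|_2^2ds\Big)^{1/2}\|Z-\f\|_{2,2}\les K\rho^{3/2}\,\P(\Gamma).
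\]
Multiply \eqref{ident} by $\1_\Gamma$, take expectations, and use \eqref{main}. For small $\rho$ we get $\E[\1_\Gamma Y(t)]\ges c\rho\,\P(\Gamma)$, which implies the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
By Lemma \ref{lem:Baire}, it suffices to show that $S$ is not bounded from $L^\infty$ to $L^{p_1}$ when $p_1>p_H$. If it were, interpolation with its $L^2$ bound would make it bounded from $L^r$ to $L^p$ for some $r<\infty$ and $p>p_H$. By \eqref{arith} and the continuity of $\theta$, there is a noninteger $h\in(2,\min(H,4))$ with $2\theta(h)/(h-2)<p$, that is,
\[
1+\theta(h)/p<h/2.
\]
For the variable $\xi$ of Lemma \ref{lem:Knapp}, the Burkholder--Davis--Gundy inequality gives $\|\xi\|_r\les K\rho^{h/2}$. This contradicts \eqref{low} as $\rho\to0$.
\end{proof}

\begin{remark}\label{rem:WY}
Take $1<h<\min(H,2)$, so that $\theta(h)=2h-2$. The first bound in \eqref{low} and the Cauchy--Schwarz inequality give
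\[
\|\cE(\cdot)\f(\cdot)\|_{p,2}\ges c\,\rho^{(h-1)(2/p-1/2)}\|\f\|_{p,2}.
\]
Thus, for every signal in (H1) and every $p>4$, the coefficient $\cE(\cdot)$ is unbounded on adapted processes with the norm $\|\cdot\|_{p,2}$. The range $4<p<p_H$ in Theorem \ref{thm:pos} is therefore out of reach of a boundedness assumption of the kind made in \cite{WY}.
\end{remark}

\begin{remark}
The nondegeneracy in (H1)(b) matters. Let $\Xi(s)=\sum_{i=0}^d\zeta_i(s-t)^i$, with independent standard normal $\cF_t$-measurable coefficients. For $d\ges4$, (H1)(b) holds and the critical exponent is $9$. For $d=1,2,3$ it is $2d+2$. Indeed, the determinant bound holds for $l\les d+1$ with $\psi(l)=l(l-1)/2$, so Subsection 3.1 applies with any $a<d+1$. In Lemma \ref{lem:Knapp} the remainder vanishes, so we may keep this $d$, take any $h>d$, and replace $\theta(h)$ by $\sum_{i=0}^d(h-i)-1$. Letting $h\to\infty$ gives failure for $p>2d+2$.
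\end{remark}

\section{A Conditional Mean-Field LQ Control Problem}

We now consider Problem (OLQ) of \cite{WYY} with the state equation
\[
dX=(\cA X+\cB u+b)ds+(\cC X+\sigma)dW,\qquad X(t)=x,
\]
where the argument $s$ is omitted. The cost, to be minimized over square integrable progressively measurable controls, is
\[
\E\Big[\langle GX(T),X(T)\rangle+2\langle g,X(T)\rangle+\int_t^T\big(\langle\cQ X,X\rangle+\langle Ru,u\rangle+2\langle q,X\rangle\big)ds\Big].
\]

{\bf(H3)} $\cB(\cdot)$ and $\cQ(\cdot)$ are conditional mean-field coefficients, and both $\cQ(s)$ and its matrix part $Q(s)$ are self-adjoint and nonnegative. The matrix $G$ is bounded, $\cF_T$-measurable, symmetric and nonnegative. The matrix process $R(\cdot)$ is bounded, progressively measurable, symmetric and uniformly positive definite.
\medskip

The optimality system is the FBSDE
\begin{equation}\label{FB}
\left\{\begin{aligned}
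dX&=(\cA X-\cB R^{-1}\cB^*Y+b)ds+(\cC X+\sigma)dW,\\
dY&=-(\cA^*Y+\cC^*Z+\cQ X+q)ds+Z\,dW,\\
X(t)&=x,\qquad Y(T)=GX(T)+g.
\end{aligned}\right.
\end{equation}
For $\Theta=(X,Y,Z)$ and data $D=(x,b,\sigma,q,g)$, write
\[
\|\Theta\|_{(p)}=\|X\|_{p,\infty}+\|Y\|_{p,\infty}+\|Z\|_{p,2},\qquad
\|D\|_{(p)}=\|x\|_p+\|b\|_{p,1}+\|\sigma\|_{p,2}+\|q\|_{p,1}+\|g\|_p.
\]
We use the following special case of \cite[Theorem 3.4 and Corollary 3.9]{WYY}. Under (H1)--(H3), if $\|D\|_{(2)}<\infty$, then \eqref{FB} has a unique adapted solution with $\|\Theta\|_{(2)}<\infty$, and
\begin{equation}\label{L2}
\|\Theta\|_{(2)}\les K\|D\|_{(2)}.
\end{equation}
The constant depends only on $T$ and on bounds for the coefficients, the weights and $R^{-1}$. The unique open-loop optimal control is $\bar u=-R^{-1}\cB^*Y$.

\begin{theorem}\label{thm:LQ}
Assume {\rm(H1)--(H3)}, and let $2\les p<p_H$. If $\|D\|_{(p)}<\infty$, then
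\begin{equation}\label{Lp}
\|\Theta\|_{(p)}+\operatorname*{ess\,sup}_{s\in[t,T]}\|\bar u(s)\|_p\les K\|D\|_{(p)}.
\end{equation}
For every signal in {\rm(H1)} with $H>2$, there is a scalar problem satisfying {\rm(H2)--(H3)}, with bounded data, for which both terms on the left are infinite for all $p>p_H$.
\end{theorem}

A contraction argument alone would give \eqref{Lp} only on short horizons. To reach an arbitrary horizon, we use that the projections $\cE(s)$ become compact once they are integrated in time.

\begin{lemma}\label{lem:cpt}
Assume {\rm(H1)}, and let $2<p<p_H$. For every $\e>0$ there is $K_\e$ such that
\[
\Big\|\int_t^T\cE(s)\f(s)ds\Big\|_p\les\e\|\f\|_{p,2}+K_\e\|\f\|_{2,2},\qquad
\|\cE(\cdot)\xi\|_{p,2}\les\e\|\xi\|_p+K_\e\|\xi\|_2.
\]
\end{lemma}

\begin{proof}
We may normalize $\Xi$ and replace $[t,T]$ by an interval $I$ with $|I|\les\rho_0$. Let $\cT$ be as in the proof of Proposition \ref{prop:key}, and put $\bar\cE=\cT\cT^*=\int_I\cE(s)ds$ on $L^2(\Omega)$. The orthonormal Hermite polynomials $e_i$ satisfy
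\[
\E[e_i(\Xi(s))e_l(\Xi(s'))]=\delta_{il}\,r(s,s')^i.
\]
Hence $\bar\cE$ is the orthogonal sum of the operators $\int_Ie_i(\Xi(s))\otimes e_i(\Xi(s))ds$. Their squared Hilbert--Schmidt norms are $\int_I\int_Ir(s,s')^{2i}ds\,ds'$, and these tend to zero by \eqref{corr}. So $\bar\cE$ and $\cT$ are compact at the exponent $2$.

Let $\Pi_i$ be the conditional expectations with respect to an increasing sequence of finite $\sigma$-fields that generates $\cF_T$ up to null sets. By compactness, $(1-\Pi_i)\cT$ and $(1-\Pi_i)\bar\cE$ tend to zero in norm at the exponent $2$. The first sequence is bounded at an exponent in $(p,p_H)$, by Proposition \ref{prop:key}. The second is bounded on $L^1$ and on $L^\infty$. By interpolation, they tend to zero at the exponents $p$ and $p/2$, respectively. Since $\Pi_i$ is bounded from $L^1$ to $L^\infty$, we obtain the first assertion, and also
\[
\|\cE(\cdot)\xi\|_{p,2}^2\les\|\bar\cE(\xi^2)\|_{p/2}\les\e^2\|\xi\|_p^2+K_\e^2\|\xi\|_2^2.\qedhere
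\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LQ}]
We have $\|\bar u(s)\|_p\les K\|Y(s)\|_p$, so it suffices to estimate $\Theta$, and we may take $p>2$. For $\lambda\in[0,1]$, replace each $\cM\in\{\cA,\cB,\cC,\cQ\}$ by $M+\lambda\cM_1$. This preserves (H2)--(H3). Let $\cU_\lambda:D\mapsto\Theta$ be the solution operator of the resulting system. It satisfies \eqref{L2} uniformly in $\lambda$.

\emph{Step 1. Matrix coefficients.} We show that $\|\cU_0D\|_{(p)}\les K\|D\|_{(p)}$ by a familiar patching argument (compare \cite{MY}). Every $L^2$ solution on $[\tau,T]$ satisfies
\[
Y(\tau)=P_\tau X(\tau)+\eta_\tau,
\]
where $\eta_\tau$ is the value of $Y(\tau)$ for the initial state zero, and $P_\tau$ is the linear map $X(\tau)\mapsto Y(\tau)$ of the homogeneous system. By \eqref{L2}, $P_\tau$ is bounded on $L^2$, uniformly in $\tau$. Since the coefficients are matrices, $P_\tau$ commutes with the indicators of events in $\cF_\tau$. Therefore $|P_\tau x|\les K|x|$ almost surely.

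Consider the system on $[\tau',\tau]$ with the above terminal condition. Given $Y$, solve the forward equation and then the backward one. As $Y$ enters the forward equation only through the drift, this map has Lipschitz constant at most $K(\tau-\tau')$, both for $\|\cdot\|_{2,\infty}$ and for $\|\cdot\|_{p,\infty}$. On short intervals, the $L^2$ solution therefore satisfies the $L^p$ estimate in terms of $X(\tau')$, $\eta_\tau$, $b$, $\sigma$ and $q$. Take a partition $\{\tau_i\}$ of $[t,T]$ into such intervals. Backward induction from $\eta_T=g$ gives $\|\eta_{\tau_i}\|_p\les K\|D\|_{(p)}$. Forward induction from $X(t)=x$ then gives the claim.

\emph{Step 2. An a priori estimate.} Moving all conditional terms into the data, we see that $\Theta=\cU_\lambda D$ is equivalent to
\[
\Theta=\cU_0(D+\cN_\lambda\Theta),
\]
where $\cN_\lambda$ is linear and $\cN_\lambda\Theta$ has zero initial and terminal entries. By \eqref{dom} and $\cE(s)^2=\cE(s)$, its two drift entries are bounded by $K\cE(s)(|X(s)|+|Y(s)|+|Z(s)|)$, and its diffusion entry by $K\cE(s)\sup_r|X(r)|$. The same bounds, multiplied by $|\lambda-\lambda'|$, hold for $\cN_\lambda-\cN_{\lambda'}$. Lemma \ref{lem:cpt} gives
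\[
\|\cN_\lambda\Theta\|_{(p)}\les\e\|\Theta\|_{(p)}+K_\e\|\Theta\|_{(2)},\qquad
\|(\cN_\lambda-\cN_{\lambda'})\Theta\|_{(p)}\les K_1|\lambda-\lambda'|\,\|\Theta\|_{(p)}.
\]
Suppose that $\Theta=\cU_\lambda D$ has finite norm $\|\Theta\|_{(p)}$. Step 1, a small $\e$ and \eqref{L2} then yield $\|\Theta\|_{(p)}\les K_2\|D\|_{(p)}$, with $K_2$ independent of $\lambda$.

\emph{Step 3. Continuation.} Suppose that $\cU_\lambda$ maps $L^p$ data to $L^p$ solutions, as it does for $\lambda=0$. If $K_1K_2|\lambda'-\lambda|\les\frac12$, then
\[
\Theta\mapsto\cU_\lambda\big(D+(\cN_{\lambda'}-\cN_\lambda)\Theta\big)
\]
is a contraction for $\|\cdot\|_{(p)}$, and its fixed point is $\cU_{\lambda'}D$. After finitely many steps we reach $\lambda=1$, and Step 2 gives \eqref{Lp}.

\emph{Step 4. Sharpness.} Take $dX=u\,ds+\cE X\,dW$ with $X(t)=0$, and the cost $\E[2gX(T)+\int_t^Tu^2ds]$, where $g$ is a bounded variable given by Theorem \ref{thm:neg}. The backward equation in \eqref{FB} is then \eqref{B0} with $\xi=g$, and $\bar u=-Y$. For $p>p_H$ we have $\|Y(t)\|_p=\infty$. By continuity of $Y$ and Fatou's lemma, $\|\bar u(s)\|_p\to\infty$ as $s\downarrow t$.
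\end{proof}

\section{Conclusion}

Boundedness of an operator coefficient on every $L^p$ does not make the corresponding equations well-posed in every $L^p$. For conditioning on the Gaussian signals of (H1), the threshold is the explicit number \eqref{pH}. It decreases as the signal becomes smoother, until it reaches nine. We have not decided the endpoint $p=p_H$. Nor do our results cover signals of order $H\les1$, vector-valued signals, or LQ problems with control in the diffusion.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:sig}]
Consider case (a), and extend $k$ by zero to negative arguments. For $0\les i\les m$,
\[
k^{(i)}(\tau)\sim c_i\tau^{H-1/2-i}\quad(\tau\downarrow0),\qquad c_i=\kappa(0)\prod_{l=0}^{i-1}\big(H-\tfrac12-l\big)\ne0.
\]
Since $m<H$, the functions $k,\dots,k^{(m-1)}$ vanish at zero and $k^{(m)}$ is square integrable. Thus $\Xi$ is $m$ times continuously differentiable in $L^2(\Omega)$, with $\Xi^{(i)}(s)=\int_0^sk^{(i)}(s-r)dW(r)$. The kernels $k^{(i)}$ have different orders at zero, so they are linearly independent on $(0,s)$ for $s>0$. This gives the nondegeneracy.

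Let $0<\nu<H-m$, so that $\nu<1$. On $(0,T]$ we have $|k^{(m)}(r)|\les Kr^{\nu-1/2}$ and $|k^{(m+1)}(r)|\les Kr^{\nu-3/2}$. Hence
\[
\|\Xi^{(m)}(s+\tau)-\Xi^{(m)}(s)\|_2^2\les K\int_0^{2\tau}r^{2\nu-1}dr+K\tau^2\int_\tau^\infty r^{2\nu-3}dr\les K\tau^{2\nu}.
\]
Taylor's formula now gives (ii). If $\lfloor h\rfloor<m$, which is always so in case (b), take $h_1=\lfloor h\rfloor+1$. If $\lfloor h\rfloor=m$, take $h_1=m+\nu$ with $h-m<\nu<H-m$.

In both cases $\Xi'$ is Gaussian and H\"older continuous in $L^2(\Omega)$. By Kolmogorov's criterion it has a continuous version, and $\Xi(t)+\int_t^s\Xi'(r)dr$ is a $C^1$ version of $\Xi$. The derivatives are adapted because the filtration is right continuous. This completes (i).

For (iii), order the times so that $s_1<\dots<s_l$. Suppose first that $l\les m+1$, so that $2\psi(l)=l(l-1)$. The divided differences $\Xi[s_1],\Xi[s_1,s_2],\dots,\Xi[s_1,\dots,s_l]$ are obtained from $\Xi(s_1),\dots,\Xi(s_l)$ by a triangular matrix with determinant $\prod_{i<j}(s_j-s_i)^{-1}$. By the Hermite--Genocchi formula, $i!\,\Xi[s_1,\dots,s_{i+1}]$ is an average of $\Xi^{(i)}$ over $[s_1,s_l]$. By (i) and uniform continuity, the covariance determinant of the divided differences is bounded below when $s_l-s_1\les\rho_0$ and $\rho_0$ is small. Therefore
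\[
\det\operatorname{Cov}\big(\Xi(s_1),\dots,\Xi(s_l)\big)\ges c\prod_{i<j}(s_j-s_i)^2\ges c\,\rho^{l(l-1)}.
\]
This settles case (b). In case (a), each further point $s_{i+1}$, $i\ges m+1$, multiplies the determinant by
\[
\operatorname{Var}\big(\Xi(s_{i+1})\,\big|\,\Xi(s_1),\dots,\Xi(s_i)\big)\ges\int_0^{s_{i+1}-s_i}k(r)^2dr\ges c\,\rho^{2H}.
\]
Since $\psi(i+1)-\psi(i)=H$ for these $i$, the proof is complete.
\end{proof}

\end{document}
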